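# A Speed Limit for Off-Policy Policy Evaluation with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy, eligibility traces let a learner with a few weight vectors assign credit over a whole episode at once. Off-policy, traces are cut or reweighted. Least-squares methods can recover the lost speed, but their memory is quadratic in the number of features. We prove that this cost can be unavoidable. We study random linear MDPs with $L$ stages and $d$ features per stage, under behavior policies that ignore the features and seldom follow the target policy through a whole stage. Our main results are 1) a lower bound on the error of *every* learner with $o(d^2)$ bits of memory, even one that knows the behavior policy, and 2) a proof that one-step TD attains this bound, up to terms that vanish with the transition noise and the frequency of such runs. In particular, there are problems with a stationary, soft behavior policy on which every such learner needs order $Ld$ episodes. On the same problems $O(d)$ episodes suffice for least-squares TD off-policy and for a Monte Carlo method on-policy. The lower bound is asymptotic: $d\to\infty$ with $L$ fixed and $O(d)$ episodes.

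## 1. Introduction

A one-step temporal-difference (TD) method passes information about a reward backward one transition at a time, and each transition must be experienced again after the values beyond it have been learned. There are two classical remedies. Eligibility traces pass the information along a whole trajectory and cost one extra vector. Least-squares TD, or LSTD (Bradtke & Barto, 1996; Boyan, 2002), retains enough of the past that nothing has to be experienced again, and costs a matrix.

Precup, Sutton and Singh (2000) carried the first remedy over to off-policy learning. Their two multi-step methods, per-decision importance sampling and tree backup, both cut the trace when the behavior takes an action that the target policy would never take. Their results were tabular, and much later work has sought cheap off-policy methods for linear function approximation. Examples are gradient TD (Sutton et al., 2009), emphatic TD (Sutton, Mahmood & White, 2016), and low-rank approximations to LSTD (Gehring, Pan & White, 2016). Behind this work lies a basic question. Can *any* method with less than quadratic memory learn off-policy as quickly as traces do on-policy, or as LSTD does off-policy?

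We show that in general none can. We exhibit a family of MDPs, with exactly linear action values, on which the best error achievable with subquadratic memory can be determined at every sample size proportional to $d$. Up to small explicit terms, it is the error of TD(0). The lower bound makes no assumption about the form of the updates. It covers every kind of trace, momentum, sketch, nonlinear network or replay buffer that fits in the memory. It also allows the behavior to be nonstationary and non-Markov, as tree backup does.

Earlier separations between model-free and model-based methods compare particular algorithms (Tu & Recht, 2019) or restrict the structure a learner may use (Cheikhi & Russo, 2024). Rowland, Dabney and Munos (2020) study trade-offs among off-policy update rules. We restrict only memory, which is how Jin et al. (2018) define "model-free". We know of no earlier proof that the gap between TD and LSTD is forced by memory alone.

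The closest lower bounds come from the study of memory in supervised learning (Raz, 2018). For Gaussian linear regression with subquadratic memory, Sharan, Sidford and Valiant (2019) proved that accuracy $\delta$ requires $\Omega(d\log\log(1/\delta))$ samples. A recent preprint (OpenAI, 2026) raises this to $2^{-16}d\log_2(1/\delta)$ for angular error, uniformly in $\delta\le1/10$. At constant accuracy these bounds are of order $d$, which LSTD needs too. Our bound grows with the horizon at constant accuracy. Its one-stage case also gives the exact constant for regression at fixed mean square error. Exact optimal errors of a similar kind are known within the class of first-order methods (Celentano, Montanari & Wu, 2020).

## 2. Reinforcement Learning (MDP) Notation

We consider undiscounted episodes of $H=Lk$ steps, divided into $L$ *stages* of $k$ steps each. Stages are numbered $L,L-1,\dots,1$ in the order they occur. A state consists of the time step and a vector $x\in\mathbb R^d$. Initially $x\sim\mathcal N(0,I)$. There are two actions.

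- *Scramble* replaces $x$ by an independent $\mathcal N(0,I)$ vector.
- *Follow* leaves $x$ unchanged, except on the last step of stage $h$, where it replaces $x$ by
$$y=G_h^\top x+\sigma\xi,\qquad \xi\sim\mathcal N(0,I).$$
We call this transition a *move* of stage $h$, with input $x$ and output $y$.

The only reward comes at termination. It is the inner product of the final vector with a known unit vector $\theta_0$. The unknown matrices $G_1,\dots,G_L$ are drawn once, with independent $\mathcal N(0,1/d)$ entries.

The target policy $\pi$ always follows. In stage $h$ its action values are
$$Q^\pi(s,\text{follow})=\langle\theta_h,x\rangle,\qquad Q^\pi(s,\text{scramble})=0,\qquad \theta_h=G_h\theta_{h-1}.$$
Thus $d$ features per stage represent $Q^\pi$ exactly, and the Bellman operator preserves their span. The *error* of an estimate $\hat\theta$ is $\mathbb E\|\hat\theta-\theta_L\|^2$, averaged over the matrices and the data. This is the mean square error of the value at the start of an episode. Estimating zero gives error 1. A nonlinear estimate of the value is no better than its linear projection, so vector estimates lose no generality.

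The behavior may choose its actions in any way that is independent of the matrices and of the Gaussian vectors above. We state the theorems for a fixed sequence of actions over $n$ episodes, and random sequences follow by averaging. Two moves of an episode are *linked* if they belong to consecutive stages and no scramble occurs between them. A move is *isolated* if it is linked to no other move. It is *fresh* if it is not linked to a preceding move.

A *learner with $M$ bits* sees the episodes once, in order, and keeps one of at most $2^M$ memory states between episodes. Its estimate is a function of its last memory state. It may use unlimited computation, unlimited scratch space within an episode, and free randomness. It may also know the entire action sequence in advance.

One quantity determines our results. Place a marker at level 0 and go through the isolated moves in the order they occurred. At a move of stage $h$, if the marker is at level $h-1$, advance it to level $h$ with probability $1/d$. Define
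$$F=\Pr\{\text{the marker never reaches level }L\}.$$

## 3. Temporal-Difference and Least-Squares Algorithms

Algorithm 1 is TD(0), the one-step case of tree backup, with a normalized step size. For a single stage it is the randomized Kaczmarz method (Strohmer & Vershynin, 2009). It stores $Ld$ numbers and uses no behavior probabilities.

> **Algorithm 1** Normalized TD(0)
>
> Set $\hat\theta_0=\theta_0$ and $\hat\theta_1=\dots=\hat\theta_L=0$. At each fresh move $(x,y)$ of stage $h$:
>
> 1. Compute the TD error: $\delta=\langle\hat\theta_{h-1},y\rangle-\langle\hat\theta_h,x\rangle$.
> 2. Update the weights: $\hat\theta_h\leftarrow\hat\theta_h+\delta x/\|x\|^2$.
>
> Return $\hat\theta_L$.

**Theorem 1** *If $d\ge8$ and $8L\sigma^2\le1$, then for any action sequence the error of Algorithm 1 is at most $F+8L\sigma^2$.*

The proof (in the appendix) shows that the errors at the $L$ stages obey the same recursion as the marker.

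Two other methods serve as benchmarks. The *Monte Carlo* method is the case of an uncut trace. It updates $\hat\theta_L$ as in Algorithm 1, with the episode's reward in place of $\langle\hat\theta_{L-1},y\rangle$. LSTD fits each $G_h$ by least squares to the first $2d+1$ fresh moves of its stage, and returns $\hat G_L\cdots\hat G_1\theta_0$. It stores $O(Ld^2)$ numbers.

**Theorem 2** *Let $d\ge8$. With $n$ on-policy episodes, the Monte Carlo method has error at most $e^{-n/d}+2L\sigma^2$. For any action sequence with at least $2d+1$ fresh moves in every stage, in any order, LSTD has error $(1+\sigma^2)^L-1$.*

With $O(d)$ episodes, keeping $O(\log d)$ bits per number changes these errors by $o(1)$. In particular, Algorithm 1 is a learner with $O(d\log d)$ bits when $L$ is fixed.

## 4. The Speed Limit

Our main result is that no learner with subquadratic memory gets ahead of the marker.

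**Theorem 3** *Fix $L,k,t$, a noise level $\sigma>0$, and $\beta\in[0,1/2]$. (If $L=1$, then $\sigma=0$ is allowed.) Let $d\to\infty$ with $M=o(d^2)$. Consider any action sequence of at most $td$ episodes in which each stage has at most $\beta d$ linked moves. Every learner with $M$ bits has error at least*
$$F-4L^2\sqrt\beta-o(1).$$
*The $o(1)$ term is uniform over such sequences and learners.*

By Theorem 1, the error of TD(0) is therefore within $4L^2\sqrt\beta+8L\sigma^2+o(1)$ of the best possible whenever $8L\sigma^2\le1$. This holds whatever the order of the experience.

The main idea is to run an idealized TD method alongside the learner, and to prove that the Bellman residuals of the idealized method remain hidden from the learner. Two facts are needed.

First, a block of data measures a residual only along a random subspace, and the learner cannot remember enough about that subspace to learn anything about the unmeasured part. Conditioning on the measured projection is also the starting point of the regression bound in OpenAI (2026).

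Second, if a vector $q$ was hidden while the data of the next stage went by, then $G_{h+1}q$ is hidden too. The learner could have remembered how $G_{h+1}$ acts on $o(d)$ directions, but it did not know which direction would be needed. This step is a continuous relative of round elimination in pointer chasing (Nisan & Wigderson, 1993). The difficulty here is that every block contains data about every matrix, so the usual independence between the parties is absent. We instead show that the learner cannot predict the transition *noise* in direction $q$. That bounds a Fisher information, in the spirit of Barnes, Han and Özgür (2020), and the logarithmic Sobolev inequality converts this into the required bound.

## 5. Comparison of the Methods

Consider the stationary, soft behavior policy that scrambles with probability $\epsilon\in(0,1)$ on each step. The action ratios are at most $1/(1-\epsilon)$, and the covariance of $x$ at every step is at least $\epsilon I$.

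**Corollary 1** *Fix $\epsilon$ and $L\ge8$. Take $\sigma=1/L$, $k=\lceil6\ln L/\epsilon\rceil$ and $n=\lfloor td/(1-\epsilon)\rfloor$, where $0<t\le2L$. As $d\to\infty$, every learner with $o(d^2)$ bits has error at least*
$$\Pr\{\mathrm{Poisson}(t)<L\}-O(L^{-1/2}),$$
*and Algorithm 1 has error at most $\Pr\{\mathrm{Poisson}(t)<L\}+O(L^{-1/2})$. The implied constants depend only on $\epsilon$.*

For large $L$ the Poisson probability falls from 1 to 0 near $t=L$. Combining this with Theorem 2 gives the following numbers of episodes for error $0.1$, where $d\to\infty$ first and then $L\to\infty$.

| Method | Data | Memory in bits | Episodes |
|---|---|---|---|
| Monte Carlo | on-policy | $O(d\log d)$ | $O(d)$ |
| LSTD | off-policy | $O(d^2\log d)$ | $O(d)$ |
| TD(0) | off-policy | $O(d\log d)$ | $(1+o(1))Ld/(1-\epsilon)$ |
| Any learner | off-policy | $o(d^2)$ | at least $(1-o(1))Ld/(1-\epsilon)$ |

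Neither small memory nor off-policy data causes a slowdown alone. Together they cost a factor of order $L\approx\epsilon H/(6\ln L)$. Up to the logarithm, this is the number of times that tree backup cuts its trace in an episode.

Theorem 3 also applies to changing behavior. Suppose that phases with moves only in odd stages alternate with phases with moves only in even stages, with $O(d)$ episodes in all. No moves are linked, and the marker gains at most one level per phase. Every learner with $o(d^2)$ bits then has error $1-o(1)$ after $L-1$ phases. LSTD needs only two phases of $2d+1$ episodes.

Finally, the case $L=k=1$, $\sigma=0$ of Theorems 1 and 3 concerns supervised learning.

**Corollary 2** *Let $\theta\sim\mathcal N(0,I/d)$, and let a learner see $\lfloor td\rfloor$ noiseless examples $(x,\langle x,\theta\rangle)$ with $x\sim\mathcal N(0,I)$. For fixed $t$, every learner with $o(d^2)$ bits has mean square error at least $e^{-t}-o(1)$. The Kaczmarz method attains $e^{-t}+o(1)$.*

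## 6. Conclusions

We have determined, up to small explicit terms, how quickly a learner with subquadratic memory can evaluate a policy on a family of random linear MDPs. When the behavior seldom follows the target through a stage, no such learner is appreciably faster than TD(0), although the data contain enough information to be faster by a factor that grows with the horizon. A method that matches LSTD on any class containing these problems must therefore use quadratic memory.

The results have limits. They do not say that TD(0) is best on every MDP, and they do not cover behavior that depends on the features. The horizon is fixed as $d$ grows, and the dimension at which the bound takes effect may grow very quickly with $L$. We have not proved the bound for horizons polynomial in $d$.

## Appendix

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathrm F}$ the Frobenius norm. We write $\bar z=z/\|z\|$, and $C$ for constants independent of $d$. We use four standard facts.

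**(a)** A $p\times q$ standard Gaussian matrix $N$ satisfies $\mathbb Ee^{\lambda\|N\|}\le\exp(\lambda(\sqrt p+\sqrt q)+\lambda^2/2)$ for $\lambda\ge0$. For fixed $A$, the variable $\|AG_h\|$ has mean at most $\|A\|+\|A\|_{\mathrm F}/\sqrt d$ and variance at most $\|A\|^2/d$ (Gordon, 1985; Ledoux, 2001).

**(b)** Let $\gamma=\mathcal N(0,I/m)$. Any law $\nu$ can be coupled to $\gamma$ with mean square distance at most $2\,\mathrm{KL}(\nu\|\gamma)/m$ (Talagrand, 1996). This also bounds the squared norm of the mean of $\nu$. Moreover, $\mathrm{KL}(\nu\|\gamma)\le\frac1{2m}\mathbb E_\nu\|\nabla\ln(d\nu/d\gamma)\|^2$ (Gross, 1975).

**(c)** The Gram matrix of $r\le m$ independent uniform unit vectors in $\mathbb R^m$ has density proportional to $\det^{(m-r-1)/2}$. Its determinant is distributed as a product of independent $\mathrm{Beta}(\frac{m-i}2,\frac i2)$ variables, $1\le i<r$ (Muirhead, 1982).

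**(d)** $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^f$ (the Donsker–Varadhan inequality).

### Proof of Theorem 1

Let $\zeta_h=\hat\theta_h-\theta_h$ and $P=xx^\top/\|x\|^2$. An update at stage $h$ replaces $\zeta_h$ by
$$(I-P)\zeta_h+PG_h\zeta_{h-1}+\sigma\langle\xi,\hat\theta_{h-1}\rangle x/\|x\|^2 .$$
Since the move is fresh, $x$ and $\xi$ are independent of the matrices and of the current $\hat\theta_h,\hat\theta_{h-1}$. Also, $\zeta_{h-1}$ is independent of $G_h$. The first two terms are orthogonal, and the third has conditional mean zero. So $\mathbb E\|\zeta_h\|^2$ is replaced by
$$\Big(1-\frac1d\Big)\mathbb E\|\zeta_h\|^2+\frac1d\mathbb E\|\zeta_{h-1}\|^2+\frac{\sigma^2}{d-2}\mathbb E\|\hat\theta_{h-1}\|^2 .$$

Run the marker on all fresh moves, and let $u_h$ be the probability that it is below level $h$. Then $u_0=0$, the other $u_h$ start at 1, and a move of stage $h$ replaces $u_h$ by $(1-1/d)u_h+u_{h-1}/d$.

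We claim that always $\mathbb E\|\zeta_h\|^2\le u_h+8h\sigma^2\le2$. If this holds before an update, then $\mathbb E\|\hat\theta_{h-1}\|^2\le6$. The noise term is then at most $8\sigma^2/d$, so the claim holds after the update. Every isolated move is fresh, and extra moves can only help the marker. Hence $u_L\le F$ at the end. $\diamond$

### Proof of Theorem 2

On-policy, the reward is $\langle\theta_L,x\rangle$ plus conditionally centered noise of mean square $L\sigma^2$. As above, each episode multiplies the error by $1-1/d$ and adds $L\sigma^2/(d-2)$. This gives the first claim.

For LSTD, let $X$ and $N$ have the inputs and noise vectors of stage $h$ as rows. Then $\hat G_h=G_h+\sigma(X^\top X)^{-1}X^\top N$. With $2d+1$ rows, $\mathbb E\operatorname{tr}(X^\top X)^{-1}=1$, so $\mathbb E\|\hat G_hv\|^2=(1+\sigma^2)\|v\|^2$ for fixed $v$. The $\hat G_h$ are independent, and their product is unbiased given the true matrices. The error is therefore $(1+\sigma^2)^L-1$. $\diamond$

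*Finite precision.* Rounding coordinates to multiples of $d^{-3}$ adds $O(d^{-5/2})$ per update to the two recursions above. Coordinates exceed $d^2$ with vanishing probability, and in that event we return zero. For LSTD, $X^\top X$ has bounded condition number with probability tending to one, so $O(\log d)$ bits per number again suffice.

### Proof of Theorem 3

The proof has four parts. We prove two lemmas, apply them to a model in which data arrive in blocks, let the blocks shrink, and finally remove the linked moves. The learner's own randomness is fixed throughout, and we may assume $M\ge1$.

**Part 1: hidden vectors.** Call a nonzero random vector $z$ *hidden from* a $\sigma$-field $\mathcal F$ if

- $\|z\|$ is $\mathcal F$-measurable,
- $z$ lies in an $\mathcal F$-measurable subspace $V$ of dimension $m=d-O(1)$, and
- $\eta:=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\bar z\mid\mathcal F)\,\|\,\mathrm{unif}_V\big)=o(d)$,

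where $\mathrm{unif}_V$ is uniform on the unit sphere of $V$.

Multiply $\bar z$ by an independent $\chi_m/\sqrt m$ variable and apply (b). This gives a vector $g$ which, given $\mathcal F$, is centered Gaussian on $V$ with variance $1/m$ in each direction, and which satisfies
$$\mathbb E\|\bar z-g\|^2\le C(\eta+1)/d=o(1).\tag{1}$$
In particular, $\mathbb E\|\mathbb E[\bar z\mid\mathcal F]\|^2\to0$.

**Lemma 1** *Let $z\in V$ be hidden from $\mathcal F$. Given $(\mathcal F,z)$, let $U$ be a uniformly random $B$-dimensional subspace of $V$, where $1\le B\le d/4$. Let $\Delta$ be the projection of $z$ on $U$. Suppose $W$ takes at most $2^M$ values, with $M=o(d^2)$, and is conditionally independent of $z$ given $(\mathcal F,U,\Delta)$. Then $z-\Delta$ is hidden from $(\mathcal F,\Delta,W)$, in the subspace $V'=V\cap\Delta^\perp$.*

*Proof.* Condition on $\mathcal F$. The bounds below are linear in the divergence $\eta$, so they can be averaged over $\mathcal F$ at the end.

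Let $z'$ be the direction of $z-\Delta$. It lies in $K=V\cap U^\perp$, whose dimension is $m'=m-B\ge B$. Call the case in which $\bar z$ is exactly uniform the *reference law*. Under it, $z'$ is uniform in $K$ given $(U,\Delta)$. Also, given $\Delta$, the space $K$ is a uniformly random $m'$-dimensional subspace of $V'$. The true law of $(\Delta,U,z')$ has divergence $\eta$ from the reference law.

Let $r=\lceil\sqrt M\rceil$, which is at most $m'/4$ for large $d$. Draw $Z=(z_1,\dots,z_r)$ independently from the true law of $z'$ given $(U,\Delta)$, and conditionally independently of $W$. Each $(\Delta,W,z_i)$ has the law of $(\Delta,W,z')$.

Let $\nu$ be the law of $Z$ given $\Delta$ in the reference case, and let $\mu=\mathrm{unif}_{V'}^{\otimes r}$. By the chain rule and data processing,
$$\mathbb E\,\mathrm{KL}(\mathrm{law}(Z\mid\Delta)\|\nu)\le r\eta .$$
Both $\nu$ and $\mu$ are invariant under orthogonal maps of $V'$, so $d\nu/d\mu$ is the ratio of their Gram densities. Let $D\le1$ be the Gram determinant of $Z$. By (c),
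$$\frac{d\nu}{d\mu}=\frac{D^{-(B-1)/2}}{\mathbb E_\mu D^{-(B-1)/2}}\le D^{-B/2}.$$

Put $s=m'/4$ and $a_i=(m'-i)/2$. With $\psi$ the digamma function, (c) gives
$$\ln\mathbb E_\nu D^{-s}=\sum_{i<r}\int_0^{i/2}\big[\psi(a_i+u)-\psi(a_i-s+u)\big]du\le Cr^2 .$$
Here we used $a_i-s\ge m'/8$, which makes the integrand bounded. By (d), $s\,\mathbb E[-\ln D]\le r\eta+Cr^2$. Since $B/2\le2s$,
$$\mathbb E\,\mathrm{KL}(\mathrm{law}(Z\mid\Delta)\|\mu)\le r\eta+\tfrac B2\mathbb E[-\ln D]\le3r\eta+Cr^2 .$$

Conditioning also on $W$ increases the left side by at most the entropy of $W$, which is at most $M$. Divergence from a product measure is at least the sum of the marginal divergences. Hence
$$\mathbb E\,\mathrm{KL}(\mathrm{law}(z'\mid\Delta,W)\|\mathrm{unif}_{V'})\le M/r+3\eta+Cr=o(d).$$
The norm of $z-\Delta$ is determined by $\|z\|$ and $\Delta$. $\diamond$

**Lemma 2** *Let $N$ be a standard Gaussian matrix with $O(d)$ rows and $d$ columns, independent of $(\mathcal G,z)$. Let $W$ take at most $2^M$ values, with $M=o(d^2)$. Suppose that $z$ is hidden from $(\mathcal G,N,W)$, with $V$ and $\|z\|$ measurable in $\mathcal G$. Then for any $\mathcal G$-measurable $d\times d$ matrix $A$ with $\|A\|\le1$,*
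$$J:=\mathbb E\big\|\mathbb E[NA\bar z\mid\mathcal G,W,z]\big\|^2=o(d).$$

*Proof.* Given $(\mathcal G,N,W)$, draw $d$ independent copies of the pair $(\bar z,g)$ in (1). Arrange them as the columns of two matrices $Z$ and $\Gamma$. Put $\tilde N=\mathbb E[N\mid\mathcal G,W,Z]$. Conditioning on all the columns of $Z$ instead of one can only increase a mean square, so
$$dJ\le\mathbb E\|\tilde NAZ\|_{\mathrm F}^2 .$$

We have $I(N;W\mid\mathcal G)\le M$ and $I(N;Z\mid\mathcal G,W)\le d\eta$. By (b), therefore, $\mathbb E\|\tilde N\|_{\mathrm F}^2\le2(M+d\eta)$. By (1), $\mathbb E\|Z-\Gamma\|_{\mathrm F}^2\le C(\eta+1)$.

By (a) and Jensen's inequality, $\|\Gamma\|\le4$ and $\|\tilde N\|\le C\sqrt d$, except on an event of probability at most $2e^{-d/2}$. That event contributes $o(1)$, since $\|\tilde NAZ\|_{\mathrm F}^2\le d\|\tilde N\|^2$. Outside it,
$$\|\tilde NAZ\|_{\mathrm F}\le4\|\tilde N\|_{\mathrm F}+C\sqrt d\,\|Z-\Gamma\|_{\mathrm F} .$$
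Thus $J\le C(M/d+\eta+1)=o(d)$. $\diamond$

**Part 2: the block model.** Fix an integer $T$ and $c\le1/4$. In block $j=1,\dots,T$, the learner sees, for every stage $h$,
$$X_{h,j}\quad\text{and}\quad X_{h,j}G_h+\sigma N_{h,j}.$$
Here $\omega_{h,j}=(X_{h,j},N_{h,j})$ are independent standard Gaussian matrices with $B_{h,j}\le cd$ rows. The memory $W_j$ is any $M$-bit function of $W_{j-1}$ and the block, and $W_0$ is constant.

Define a *block marker* as follows. At level $h-1$ in block $j$, it advances with probability $B_{h,j}/d$. After a success it tries again at once, and after a failure it waits for the next block. Let $F'$ be the probability that it never reaches $L$. We show that the error is at least $F'-o(1)$.

It suffices to consider an arbitrary sequence of instances and learners, and to pass to a subsequence on which every $B_{h,j}/d$ has a limit $c_{h,j}$. This also gives the uniformity claimed in the theorem.

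*Splitting the value.* We define *pieces*, each with a stage and an index. The only piece of stage 0 is $\theta_0$, with index 1. Given a nonzero piece $v$ of stage $h-1$ with index $a$, start from $z_a=G_hv$ and $V_a=\mathbb R^d$. For $j=a,\dots,T$, let $U_j$ be the projection onto $V_j$ of the row space of $X_{h,j}$. Let $\Delta_j$ be the projection of $z_j$ on $U_j$, and set
$$z_{j+1}=z_j-\Delta_j,\qquad V_{j+1}=V_j\cap\Delta_j^\perp .$$
Each $\Delta_j$ is a piece of stage $h$ with index $j$, and $z_{T+1}$ is a *remainder* of stage $h$. None of these vectors depends on the learner. If $\theta^*$ is the sum of the pieces of stage $L$, then
$$\theta_L=\theta^*+\sum_{h}\ \sum_{\text{remainders }z\text{ of stage }h}G_L\cdots G_{h+1}z.\tag{2}$$
The number of terms is bounded. Each has norm at most $\prod_h\|G_h\|$, so all their moments are bounded.

*The norm of $\theta^*$.* Let $P_j$ project on the row space of $X_{h,j}$. The vector $\Delta_j$ is also the projection of $z_j$ on the sum of that row space and $V_j^\perp$. Hence $\|\Delta_j-P_jz_j\|^2=\|\Delta_j\|^2-\|P_jz_j\|^2$. The conditional mean of this quantity is $\|z_j\|^2B_{h,j}(1/\dim V_j-1/d)$, which tends to zero.

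The matrix $G_h$ is independent of the pieces of stage $h-1$, so it preserves their inner products up to $o(1)$ in probability. The projector $P_j$ is uniformly random and independent of all vectors formed at stage $h$ before block $j$, including all the starting vectors $G_hv$. For any two of these, $\langle P_jz,z'\rangle=c_{h,j}\langle z,z'\rangle+o(1)$ in probability.

By induction on $h$ and $j$, the pieces and current remainders of a stage are asymptotically orthogonal, and each split divides a squared norm in the ratio $c_{h,j}:1-c_{h,j}$. These are the transition probabilities of the block marker. Therefore
$$\mathbb E\|\theta^*\|^2=1-F'+o(1).\tag{3}$$
A piece made when $c_{h,j}=0$ tends to zero, as do all its descendants. We disregard such pieces below.

*Remainders are hidden.* For a piece $v$ of stage $h-1$ with index $a$, put $q=\bar v$. For $a\le j\le T+1$, let $\mathcal F_j$ be generated by

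- $v$, $\|G_hv\|$, $G_h(I-qq^\top)$, and all $G_\ell$ with $\ell\ne h$;
- $\omega_{\ell,i}$ for $\ell>h$ and all $i$, and $\omega_{\ell,i}$ for $\ell<h$ and $i\ge a$;
- $\Delta_a,\dots,\Delta_{j-1}$ and $W_0,\dots,W_{j-1}$.

We claim that $z_j\in V_j$ is hidden from $\mathcal F_j$. For $h=j=1$ this is clear, since $G_1\theta_0$ is isotropic and independent of $G_1(I-\theta_0\theta_0^\top)$. There are two induction steps.

*From one block to the next.* If $B_{h,j}=0$, then $W_j$ is $\mathcal F_j$-measurable and nothing changes. Otherwise, note that $\omega_{h,j}$ is independent of $(\mathcal F_j,z_j)$, so $U_j$ is uniform in $V_j$. The data of block $j$ at the other stages are $\mathcal F_j$-measurable. Given $\mathcal F_j$ and $\omega_{h,j}$, the data at stage $h$ depend on $z_j$ only through $X_{h,j}z_j=X_{h,j}\Delta_j$. So $W_j$ is conditionally independent of $z_j$ given $(\mathcal F_j,U_j,\Delta_j)$. By Lemma 1, $z_{j+1}$ is hidden from $\mathcal F_{j+1}$.

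*From one stage to the next.* Suppose $h<L$, $c_{h,j}>0$, and $z_j$ is hidden from $\mathcal F_j$. We prove the initial claim for the new piece $v'=\Delta_j$, whose direction we call $q'$.

Let $X$ and $N$ stack the matrices $X_{h+1,i}$ and $N_{h+1,i}$ for $i<j$. Let $W=(W_0,\dots,W_{j-1})$, which has at most $TM=o(d^2)$ bits. Let $\mathcal G$ be generated by the $\omega_{h,i}$ with $i\ge j$, together with all generators of $\mathcal F_j$ other than $N$ and $W$.

The added variables are independent of $(\mathcal F_j,z_j)$, so $z_j$ is hidden from $(\mathcal G,N,W)$. Also, $N$ is independent of $(\mathcal G,z_j)$, because the splitting at stages up to $h$ does not involve $N$.

Apply Lemma 2 with $A$ the projector on $U_j$. We have $q'=A\bar z_j/\|A\bar z_j\|$, and $\|A\bar z_j\|^2\to c_{h,j}$ in probability. The event $\|A\bar z_j\|^2<c_{h,j}/2$ is independent of $N$, so it contributes only $O(d)\cdot o(1)$. Therefore
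$$\mathbb E\big\|\mathbb E[Nq'\mid\mathcal G,W,z_j]\big\|^2=o(d).\tag{4}$$

Put $u=G_{h+1}q'$. Obtain $\mathcal H$ from the generators of $(\mathcal G,z_j)$ by replacing $G_{h+1}$ with $G_{h+1}(I-q'q'^\top)$. Then $(\mathcal H,u)$ and $(\mathcal G,z_j)$ generate the same $\sigma$-field. Since $q'$ depends only on stages up to $h$, the vector $u$ is $\mathcal N(0,I/d)$ and independent of $\mathcal H$.

Given $\mathcal H$, the memory $W$ depends on $(u,N)$ only through the past outputs
$$XG_{h+1}(I-q'q'^\top)+Xuq'^\top+\sigma N .$$
Differentiating their Gaussian density gives
$$\nabla_u\ln\Pr\{W=w\mid\mathcal H,u\}=\sigma^{-1}X^\top\mathbb E[Nq'\mid\mathcal H,u,W=w].$$
By (a), $\|X\|^2\le Cd$ outside an exponentially unlikely event, whose contribution is negligible. The logarithmic Sobolev inequality in (b), with (4), now yields
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(u\mid\mathcal H,W)\,\|\,\mathcal N(0,I/d)\big)\le\frac{Cd\cdot o(d)}{2d\sigma^2}=o(d).$$

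By the chain rule, the same bound holds for the direction of $u$ given $(\mathcal H,W,\|u\|)$. This $\sigma$-field contains every generator required for $v'$ at stage $h+1$ and block $j$. Dropping the others cannot increase the expected divergence. The claim follows. This step is the only use of $\sigma>0$, and it is not needed when $L=1$.

*The error.* The best estimate is $f=\mathbb E[\theta_L\mid W_T]$, whose moments are bounded. For a remainder $z$ of stage $h$, both $f$ and $G_L\cdots G_{h+1}$ are measurable in the corresponding $\mathcal F_{T+1}$. By the claim, (1) and Hölder's inequality,
$$\mathbb E\langle f,G_L\cdots G_{h+1}z\rangle\to0 .$$
Using (2) and (3),
$$\mathbb E\|f-\theta_L\|^2=1-2\mathbb E\langle f,\theta^*\rangle+\mathbb E\|f\|^2+o(1)\ge1-\mathbb E\|\theta^*\|^2+o(1)=F'+o(1).$$

**Part 3: isolated moves.** Suppose that all moves are isolated. Group the episodes into blocks of $\lfloor cd\rfloor$, so that there are $T\le t/c+2$ blocks for large $d$. The remaining observations are independent of the matrices, and Part 2 applies.

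Compare the two markers over block $j$, starting from level $h-1$. Each stays put with probability $1-B_{h,j}/d+O(c^2)$. Each gains two or more levels with probability at most $c^2$. Hence $|F-F'|=O(Tc^2)=O(c)$. Letting $d\to\infty$ and then $c\to0$ shows that the error is at least $F-o(1)$.

**Part 4: linked moves.** We give the linked moves to the learner for free, at the price of a few dimensions. Let $d'=d-\lfloor\beta d\rfloor$.

For $h=L,\dots,1$, choose a $d\times d'$ matrix $O_h$ with orthonormal columns that are orthogonal to the inputs of the linked moves of stage $h$. Choose it as a function of those inputs. It is then independent of $G_1,\dots,G_h$. Fix a similar matrix $O_0$ with first column $\theta_0$, and put $\Pi_h=O_hO_h^\top$.

Let $\mathcal P$ be generated by the linked moves and all the matrices $G_h-\Pi_hG_h\Pi_{h-1}$. The linked outputs of stage $h$ depend on $G_h$ only through $(I-\Pi_h)G_h$. Revealing the stages in the order $L,\dots,1$ therefore shows that, given $\mathcal P$, the matrices
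$$\tilde G_h=\sqrt{d/d'}\;O_h^\top G_hO_{h-1}$$
are independent with $\mathcal N(0,1/d')$ entries.

Given $\mathcal P$, an isolated move $(x,y)$ can be simulated from a move of the $d'$-dimensional problem with matrix $\tilde G_h$. Use that move's input as $O_h^\top x$, and draw $(I-\Pi_h)x$ independently. Then $O_{h-1}^\top y$ is $\sqrt{d'/d}$ times that move's output, plus a known vector, plus extra noise to restore the variance $\sigma^2$. The rest of $y$ is a known vector plus independent noise.

So Part 3 applies in dimension $d'$. Define $\tilde\theta_0=\theta_0$ and $\tilde\theta_h=\Pi_hG_h\tilde\theta_{h-1}$. Then $\tilde\theta_L=(d'/d)^{L/2}O_L\tilde G_L\cdots\tilde G_1O_0^\top\theta_0$, and
$$\mathbb E\|\hat\theta-\tilde\theta_L\|^2\ge(1-\beta)^L\tilde F-o(1),$$
where $\tilde F$ is the failure probability of a marker that advances with probability $1/d'$. Thinning its at most $L$ advances, each retained with probability $d'/d$, shows that $\tilde F\ge F-L\beta$.

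It remains to compare the two targets:
$$\theta_L-\tilde\theta_L=\sum_{h=1}^LA_hG_h\tilde\theta_{h-1},\qquad A_h=G_L\cdots G_{h+1}(I-\Pi_h).$$
For $h\ge2$, given $\mathcal P$ and the $\tilde G_\ell$ with $\ell>h$, the matrix $A_hG_h$ is fixed and $\tilde\theta_{h-1}$ has second moment at most $I/d$. Moreover, $G_h$ is independent of $A_h$. Consequently
$$\mathbb E\|A_hG_h\tilde\theta_{h-1}\|^2\le\mathbb E\|A_h\|_{\mathrm F}^2/d\le\beta\,\mathbb E\|G_L\cdots G_{h+1}\|^2\le\beta L^2+o(1).$$
The last inequality follows from (a), since each factor adds at most $1+o(1)$ to the root mean square operator norm. For $h=1$ the same bound follows directly from the independence of $G_1$ and $A_1$.

Thus $\theta_L$ and $\tilde\theta_L$ are within $L^2\sqrt\beta+o(1)$ in root mean square. By the triangle inequality, the error is at least
$$(1-\beta)^L(F-L\beta)-2L^2\sqrt\beta-o(1)\ \ge\ F-4L^2\sqrt\beta-o(1).\qquad\diamond$$

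### Proof of Corollary 1

Two given consecutive stages are linked in an episode with probability $\rho=(1-\epsilon)^{k+1}\le L^{-6}$. With probability tending to one, every stage therefore has at most $\beta d$ linked moves, where $\beta=6L^{-5}/(1-\epsilon)$. If $\beta>1/2$, then $L$ is bounded in terms of $\epsilon$ and the claim is trivial.

Each episode contains an isolated move of a given stage with probability between $1-\epsilon-2\rho$ and $1-\epsilon$. Stages occur in decreasing order, so the marker advances at most once per episode. Comparing with binomial variables shows that, as $d\to\infty$, the mean of $F$ is within $2\rho t/(1-\epsilon)$ of $\Pr\{\mathrm{Poisson}(t)<L\}$.

Now apply Theorems 1 and 3, noting that $8L\sigma^2=8/L$ and $4L^2\sqrt\beta=O(L^{-1/2})$. $\diamond$

### Proof of Corollary 2

Take $L=k=1$ and $\sigma=\beta=0$, and let the behavior always follow. Each episode supplies the example $(x,\langle x,\theta_1\rangle)$, which is all that Algorithm 1 uses. Here $F=(1-1/d)^{\lfloor td\rfloor}\to e^{-t}$, and Theorems 1 and 3 give the two claims. $\diamond$
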